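# A tower lower bound for Hourglass Descent on 3-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct acyclic, bounded-degree 3-SAT instances with $m$ clauses that the SubZero algorithm of Achab [2026] solves, but only after a number of iterations exceeding a tower of exponentials of height $\Omega(m)$. This holds from a neighborhood of the origin, for all constant step-sizes $\beta>0$ and $\lambda\leqslant 3/(4L)$, where $L$ is the smoothness constant. From the origin, the lower bound extends to non-increasing $\lambda_t\leqslant 3/(4L)$ and arbitrary, even unbounded, belief step-sizes $\beta_t$. The slowdown also occurs on random 3-SAT with $n$ variables and any fixed clause density: with high probability, Hourglass Descent started at the origin, with constant $\beta>0$ and $\lambda\leqslant 2/L$, needs a tower of height $\Omega(\log n)$ to settle.

## Notations

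- Sigmoid: $\varsigma(b)=1/(1+e^{-b})$ and $f=\varsigma-\frac12$. The function $f$ is odd, increasing, $\frac14$-Lipschitz and concave on $[0,\infty)$, with $f(b)\geqslant b/5$ on $[0,1]$.

- Tower: $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. We write $\log^* t$ for the least $k$ such that $\mathrm{tow}(k)\geqslant t$.

- Formula: there are $m$ clauses, and clause $i$ involves a set $V_i$ of three distinct variables. The degree $d_v$ is the number of clauses containing $v$.

- Loss: for each of the seven assignments $y\in\{0,1\}^{V_i}$ that satisfy clause $i$, let
$$\mathscr L_{i,y}(z)=\sum_{v\in V_i}\big(\log(1+e^{z_v})-y_vz_v\big).$$
The belief $\sigma(\Xi_i)$ is the distribution on these assignments with logits $(0,\Xi_i)\in\mathbb R^7$, and
$$\boxed{F_{\rm SAT}(z,\Xi)=\frac1m\sum_{i=1}^m\sigma(\Xi_i)^\intercal\mathscr L_i(z)}.$$
This function is $L$-smooth in $z$, with $L=\max_v d_v/(4m)$.

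- Hourglass Descent (HD): let $\widetilde{\mathscr L}_i$ collect the differences between the last six entries of $\mathscr L_i$ and the first one. For step-sizes $\lambda_t,\beta_t>0$,
$$\begin{cases}z^t=z^{t-1}-\lambda_t\nabla_zF_{\rm SAT}(z^{t-1},\Xi^{t-1})\\[2pt] \Xi_i^t=\Xi_i^{t-1}-\beta_t\Big(2\int_0^1\widetilde{\mathscr L}_i\big(z^{t-1}+s(z^t-z^{t-1})\big)ds-\widetilde{\mathscr L}_i(z^{t-1})\Big).\end{cases}$$
We set $F_t=F_{\rm SAT}(z^t,\Xi^t)$. The *origin* is the initial point $z^0=0$, $\Xi^0=0$.

- SubZero: after $T$ steps of HD, it returns 'SAT' and the assignment given by the signs of $z^T$ if $F_T<\frac{\log4}{m}$, and 'UNSAT' otherwise.

## 1 Hourglass dynamics

### 1.1 Horizon of SubZero

Theorem 6 of Achab [2026] bounds the regret of each block of HD separately. It does not say how large $T$ should be. Since SubZero can fail for every $T$ on a satisfiable instance,¹ the natural improvement to hope for is a rate of convergence towards the value that HD eventually reaches. Such a rate would give a horizon for the instances that SubZero does solve.

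We show that no elementary horizon exists, that is, none bounded by a tower of fixed height. Theorem 7 treats the worst case, at and near the origin, for $\lambda\leqslant3/(4L)$. Theorem 8 bounds the convergence rate on random formulas, from the origin, for constant $\lambda\leqslant2/L$. Both results concern exact arithmetic. They are asymptotic, and their constants are very large.

We know of no earlier lower bound for HD. The closest results concern other methods and other convergence criteria. They are exponential for gradient descent (Du et al. [2017]) and for multiplicative weights (Anagnostides et al. [2026]). They are doubly exponential for fictitious play (same paper) and, in the effective horizon, for softmax policy gradient (Li et al. [2021]). From these works we borrow the idea of a chain in which each stage delays the next. Here each stage exponentiates the delay, and the inertia of $z$ prevents large belief steps from removing it.

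¹ On $(x\vee u_1\vee u_2)\wedge(\neg x\vee u_3\vee u_4)$, started at the origin, symmetry gives $z_x^t=0$ and $mF_t>\log4$ for all $t$. See Karalias et al. [2026] for symmetry traps in other gradient-based SAT solvers.

### 1.2 Positions and forces

The *vote* of a clause for one of its variables $v$ is the probability that $y_v=1$ under its belief. Let $\mu_v^t$ be the average of the $d_v$ votes for $v$. We define the *position* and the *force* of $v$ as
$$\theta_v^t=\sum_{s=1}^t\beta_sz_v^s\qquad\text{and}\qquad D_v^t=\mu_v^t-\tfrac12 .$$
The position of the literal $\neg v$ is $-\theta_v$.

**Lemma 1** (Reduction)**.** *The belief of clause $i$ at time $t$ is proportional to $\sigma_y(\Xi_i^0)\exp\big(\sum_{v\in V_i}y_v\theta_v^t\big)$. Moreover,*
$$mF_t=\sum_vd_v\Big(\log(1+e^{-z_v^t})+(1-\mu_v^t)z_v^t\Big)\tag{1}$$
*and*
$$\boxed{z_v^t=z_v^{t-1}+\frac{\lambda_td_v}{m}\big(D_v^{t-1}-f(z_v^{t-1})\big)}.$$

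*Proof.* The logarithms cancel in $\widetilde{\mathscr L}_i$, which is therefore linear. The belief update becomes $\Xi_i^t=\Xi_i^{t-1}-\beta_t\widetilde{\mathscr L}_i(z^t)$, and summing over time gives the first claim. Grouping the terms of the loss by variable gives (1). Differentiating it in $z_v$ gives the update. □

### 1.3 Votes

Consider a clause containing $v$, and let $b,b'$ be the positions of its other two literals. Below, $\pm$ is $+$ if $v$ is unnegated in the clause and $-$ otherwise.

If $\Xi^0=0$, the belief is a product distribution conditioned on satisfying the clause. Computing the odds of $y_v=1$ gives
$$\text{vote}=\varsigma\big(\theta_v\pm R(b,b')\big),\qquad R(b,b')=-\log\big(1-\varsigma(-b)\varsigma(-b')\big).\tag{2}$$
The function $R$ is positive, decreasing and $1$-Lipschitz in each argument, and $R(0,0)=\log\frac43$. Since $e^{-R}$ lies between $\varsigma(\max(b,b'))$ and twice that value,
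$$|R-R_\infty|\leqslant\log2,\qquad\text{where}\quad R_\infty(b,b')=\max\big(0,\min(-b,-b')\big).\tag{3}$$

If only $\|\Xi^0\|_\infty\leqslant\frac1{10}$, the odds change by a factor of at most $e^{1/5}$. Hence
$$\varsigma(\theta_v\pm R_\infty-1)\leqslant\text{vote}\leqslant\varsigma(\theta_v\pm R_\infty+1).\tag{4}$$

We will also use the function
$$Q(b,b')=f(R(b,b'))-f(R(0,0))=\frac1{2-\varsigma(-b)\varsigma(-b')}-\frac47 .$$
It is decreasing in each argument, and $1$-Lipschitz in each of $\varsigma(b)$ and $\varsigma(b')$. It satisfies
$$|Q(b,b')|\leqslant|f(b)|+|f(b')|\qquad\text{and}\qquad Q(0,-b)\geqslant f(b)/8\quad(b\geqslant0).\tag{5}$$

### 1.4 Comparison inequalities

**Lemma 2** (Comparison)**.** *Consider the scalar recursion $z^t=z^{t-1}+\gamma_t(D^{t-1}-f(z^{t-1}))$ with $\gamma_t\in(0,3]$. Fix $s\leqslant t$, and set $\Gamma=\gamma_{s+1}+\dots+\gamma_t$ and $\zeta_{s,t}=\min(1,\Gamma)$. The assumptions on $D$ below concern the times $s,\dots,t-1$.*

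*(a) The value $z^t$ is non-decreasing in $z^s$ and in each force. Negating $z^s$ and all the forces negates $z^t$.*

*(b) If $z^s\geqslant0$ and $D\geqslant b\geqslant0$, then $z^t\geqslant b\,\zeta_{s,t}/2$.*

*(c) If $z^s\leqslant0$ and $D\leqslant f(b)$ with $b\geqslant0$, then $z^t\leqslant b\,\zeta_{s,t}$.*

*(d) If $z^s=0$, $D\geqslant0$ and $\kappa\in[0,1]$, then the forces $\kappa D$ lead to a value of at most $\kappa z^t$.*

*(e) If $D\geqslant f(b)+\eta$ with $b\in\mathbb R$ and $\eta\geqslant0$, then $z^t\geqslant\min(b,z^s+\eta\Gamma)$.*

*Proof.* For $\gamma\in(0,3]$, the map $A(z)=z-\gamma f(z)$ is odd, has slope in $[\frac14,1]$ and is convex on $[0,\infty)$. This gives (a). The other claims follow by induction from the following inequalities.

For (b), we have $A(b\zeta/2)+\gamma b\geqslant b(\zeta+\gamma)/2$ when $\zeta\in[0,1]$. For (c), the identity $A(b)+\gamma f(b)=b$ gives $z^t\leqslant b$, while $A(z)\leqslant\max(z,0)$ gives $z^t\leqslant b\Gamma$. For (d), convexity gives $A(\kappa z)\leqslant\kappa A(z)$ when $z\geqslant0$. For (e), we have $A(z)+\gamma(f(b)+\eta)\geqslant z+\gamma\eta$ when $z\leqslant b$. □

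## 2 Tower formula

### 2.1 Construction

**Constants.** Let
$$\alpha=10^{-7},\qquad a=\alpha^2,\qquad H_1=128,\qquad H_{j+1}=2^{H_j},\qquad\pi_j=200\,(2/e)^{H_j}.$$
The sequence $\pi_j$ decreases to $0$, with $\pi_1\leqslant a$. By induction, $H_j\geqslant2\,\mathrm{tow}(j)$. Fix a rational $\varepsilon>0$ such that
$$5\varepsilon\,e^{(1+H_1)/a}\leqslant a.\tag{6}$$
Then fix a sufficiently large even integer $d$ such that $\alpha d$, $ad$ and $\varepsilon d$ are integers. The finitely many lower bounds on $d$ used below depend only on $a$ and $\varepsilon$. Finally, fix $j_0$ such that $\pi_{j_0}\leqslant1/d$.

**Nodes.** The main variables are the nodes of a rooted tree whose root has level $N\geqslant1$. A node of level $1$ has no child. A node of level $k\geqslant2$ has $ad$ children: one of level $k-1$, and the others of level $\min(k-1,j_0)$. The tree has $\Theta(N)$ nodes, and
$$\text{every node of level}>j\text{ has at least }\pi_jd\text{ children of level}\geqslant j.\tag{7}$$

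**Clauses.** We add *slow* variables $w$, *fast* variables $g$ and *pendant* variables $u$, together called *helpers*. In the four steps below, every helper other than the one being processed is a fresh variable.

1. For each node $x$ and each child $x'$, add the *link* clause $x\vee\neg x'\vee\neg g$.
2. For each node $x$, add $ad$ *brake* clauses $x\vee\neg g\vee\neg g'$ and $\alpha d$ *push* clauses $\neg x\vee w\vee\neg g$. Then add *lift* clauses $x\vee\neg w\vee\neg w'$ and *idle* clauses $\neg x\vee w\vee w'$ until $x$ occurs exactly $d/2$ times with each sign.
3. For each slow variable $w$, add $\varepsilon d$ *bias* clauses $w\vee\neg g\vee\neg g'$. Then add *padding* clauses $w\vee g\vee g'$ and $\neg w\vee g\vee g'$ until $w$ occurs exactly $d/2$ times with each sign.
4. For each fast variable $g$, add $d-1$ clauses $g\vee u\vee u'$.

The resulting formula $\Phi_N$ has $m=\Theta(N)$ clauses, and its variable-clause incidence graph is a tree. The all-ones assignment satisfies it.

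Pendant variables have degree $1$ and all others have degree $d$. Throughout this section we assume
$$\boxed{\gamma_t:=\lambda_td/m\leqslant3},\qquad\text{that is,}\quad\lambda_t\leqslant\frac3{4L}.$$
Lemma 2 then applies to every variable, with $\gamma_t/d$ in place of $\gamma_t$ for pendant ones.

**Mechanism.** The fast variables become true first, and they drive every node to a negative position while the slow variables are still undecided. Later, the slow variables become true too. A node whose children are all strongly true then receives votes close to $1$ from exactly half of its clauses. Its force is only of order $e^{-|\theta_x|}$, so it needs a time exponential in $|\theta_x|$ to come back. Meanwhile, its parent keeps sinking.

### 2.2 Fast variables

To treat all step-size schedules at once, we introduce the clock
$$\zeta_t=\zeta_{0,t},\qquad\tau_t=\sum_{s=1}^t\beta_s\zeta_s,\qquad\varphi_t=\min(1,\tau_t).$$
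Let $c_0=1/2000$ and $c_1=c_0/80$.

**Lemma 3.** *Start HD at the origin. For all fast variables $g,g'$ and all $t\geqslant0$,*

*(i) $D_g^t\geqslant\max\big(c_0,\,f(\theta_g^t)-1/d\big)$ and $z_g^t\geqslant0$;*

*(ii) $8c_1\varphi_t\leqslant f(\theta_g^t)\leqslant\varphi_t$;*

*(iii) $|\varsigma(\theta_g^t)-\varsigma(\theta_{g'}^t)|\leqslant\varepsilon^2\varphi_t$.*

*Proof.* (i). By (2), we have $D_u\geqslant f(\theta_u)$ and $D_g\geqslant f(\theta_g)-1/d$. In particular, $z_u,\theta_u\geqslant0$ at all times.

Assume that $D_g\geqslant c_0$ before time $t$, so that $z_g\geqslant0$ up to time $t$. Let $\Theta_s$ be the largest position among $g$ and its pendant variables at time $s\leqslant t$. It is non-decreasing in $s$. The clauses of step 4 give these variables votes of at most $\varsigma(\Theta_s+\log\frac43)$, and they account for at least half of their occurrences. Each of these variables thus has
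$$1-\mu^s\geqslant\tfrac12\varsigma\big(-\Theta_s-\log\tfrac43\big)\geqslant\varsigma(-\Theta_s-2).$$
By Lemma 2(c), each satisfies $z^s\leqslant(\Theta_{s-1}+2)\zeta_s$. Hence $\Theta_s+2\leqslant(\Theta_{s-1}+2)(1+\beta_s\zeta_s)$, and
$$\Theta_t\leqslant2(e^{\tau_t}-1),\qquad0\leqslant z_g^t,z_u^t\leqslant2e^{\tau_t}.\tag{8}$$

If $\tau_t\leqslant\frac13$, then $\Theta_t\leqslant1$, so $D_g^t\geqslant f(R(1,1))-1/d\geqslant\frac1{60}$. Otherwise, let $s\leqslant t$ be the first time with $\tau_s>\frac13$. The previous case and Lemma 2(b) give $\theta_g^t\geqslant\theta_g^s\geqslant\frac1{360}$. Thus $D_g^t\geqslant f(\frac1{360})-1/d\geqslant c_0$, which closes the induction.

(ii). Lemma 2(b) gives $\theta_g^t\geqslant c_0\tau_t/2$, whence the lower bound. The upper bound follows from (8) if $\tau_t\leqslant1$, and is trivial otherwise.

(iii). Choose $K\geqslant1$ with $\varsigma(-c_0K/2)\leqslant\varepsilon^2$. The claim holds if $\tau_t\geqslant K$, so assume $\tau_t<K$.

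By symmetry, all pendant variables of $g$ share one trajectory, and likewise for $g'$. Let $\Delta_t$ be the largest gap, up to time $t$, between the positions of $g$ and $g'$ or between those of their pendant variables. By (2), the corresponding forces differ by at most $\Delta_t+1/d$.

On the range given by (8), we have $f'\geqslant\kappa:=f'(2e^K)$. Each corresponding gap $\delta_s$ between $z$-coordinates therefore satisfies
$$\delta_s\leqslant(1-\kappa\gamma_s)\delta_{s-1}+\gamma_s(\Delta_{s-1}+1/d),$$
with $\gamma_s/d$ in place of $\gamma_s$ for pendant variables. It follows that $\delta_s\leqslant(\Delta_{s-1}+1/d)\zeta_s/\kappa$, and then that $\Delta_t\leqslant(e^{\tau_t/\kappa}-1)/d$. As $K$ and $\kappa$ depend only on $\varepsilon$, this is at most $\varepsilon^2\varphi_t$ for large $d$. □

### 2.3 Launch

We compare the nodes with the reference trajectory
$$\bar z^0=0,\qquad\bar z^t=\bar z^{t-1}+\gamma_t\big(a\varphi_{t-1}-f(\bar z^{t-1})\big),\qquad\bar\theta^t=\sum_{s=1}^t\beta_s\bar z^s .$$
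Let $T_0$ be the first time, possibly infinite, at which $\bar\theta^t>H_1$. It depends only on $(\gamma_t,\beta_t)_t$, and $T_0\geqslant2$ since $\bar z^1=0$.

**Lemma 4** (Launch)**.** *Start HD at the origin. For every node $x$, slow variable $w$, fast variable $g$ and time $t\geqslant0$,*

*(i) $\varepsilon^2\varphi_t\leqslant D_w^t\leqslant5\varepsilon\varphi_t+\theta_w^t$;*

*(ii) $\mu_x^t\geqslant a/3$ and $D_x^t\geqslant-D_g^t$;*

*(iii) $D_x^t\leqslant-a\varphi_t$ if $t<T_0$.*

*Consequently, $z_x^t\leqslant0$ for $t\leqslant T_0$. If $T_0$ is finite, then at time $T_0$ we have, with margins independent of $N$,*
$$\theta_x<-H_1,\qquad z_x<0,\qquad\theta_g>H_1,\qquad z_g>0.\tag{9}$$

*Proof.* Lemma 2 gives $0\leqslant\bar z^t\leqslant\varphi_t\zeta_t$. Hence $\bar\theta^t\leqslant\tau_t$, and $\varphi_t=1$ for $t\geqslant T_0$. Define
$$E_t=\exp\Big(\frac1a\sum_{s=1}^t\frac{\beta_s\bar z^s}{\varphi_s}\Big).$$
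In this sum, the terms with $\tau_s\leqslant1$ contribute at most $1$, and the others at most $\bar\theta^t$. By (6), we get $5\varepsilon E_t\leqslant a$ for $t<T_0$.

Assume that (i)–(iii) hold before time $t$. By Lemma 2(a), for $s\leqslant t$,
$$\theta_w^s\geqslant0,\qquad z_x^s\geqslant-z_g^s,\qquad\text{and}\quad z_x^s\leqslant-\bar z^s\ \text{ if }s\leqslant T_0.\tag{10}$$
The last two inequalities pass to the positions by summation.

We first show, by induction on $s\leqslant t$ with $s<T_0$, that
$$\theta_w^s\leqslant5\varepsilon(E_s-1)\varphi_s\leqslant a\varphi_s.\tag{11}$$
This is clear for $s=0$. If it holds before time $s$, then by (i) the forces of $w$ before time $s$ are at most $\kappa=5\varepsilon E_{s-1}/a\leqslant1$ times the reference forces. Lemma 2(a,d) yields $z_w^s\leqslant\kappa\bar z^s$. As $\varphi$ is non-decreasing,
$$\frac{\theta_w^s}{\varphi_s}\leqslant5\varepsilon(E_{s-1}-1)+5\varepsilon E_{s-1}\frac{\beta_s\bar z^s}{a\varphi_s}\leqslant5\varepsilon(E_s-1),$$
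which proves (11).

We now work at time $t$ and drop the index. Every non-pendant variable satisfies $|f(\theta_v)|\leqslant\varphi$. This is trivial for $t\geqslant T_0$, and otherwise follows from (10), (11) and Lemma 3(ii). By (5), in all the clauses of steps 1 to 3,
$$|Q|\leqslant2\varphi,\qquad\text{and moreover}\quad Q(0,-\theta_g)\geqslant c_1\varphi.$$

If $v$ is a node or a slow variable, then $D_v=\frac1d\sum_if(\theta_v\pm R_i)$, where the sum runs over its clauses. The two signs are equally frequent, so replacing $\theta_v$ by $0$ in this sum gives
$$\widehat D_v=\frac1d\sum_i\pm Q_i .$$

(i). Match each bias clause of $w$, and the clause in which $w$ was created, with a padding clause of opposite sign. Match the remaining padding clauses in pairs of opposite signs.

Each of the $\varepsilon d$ bias pairs contributes between $c_1\varphi$ and $4\varphi$ to the sum. The exceptional pair contributes at most $4\varphi$ in absolute value. Each remaining pair contributes at most $2\varepsilon^2\varphi$ in absolute value, by Lemma 3(iii). Since $\varepsilon\leqslant c_1/3$ and $4/d\leqslant\varepsilon^2$, we obtain $\varepsilon^2\varphi\leqslant\widehat D_w\leqslant5\varepsilon\varphi$. Finally, $\theta_w\geqslant0$ gives $\widehat D_w\leqslant D_w\leqslant\widehat D_w+\theta_w$.

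(ii). Let $q=\varsigma(\theta_x)$. Slow variables have non-negative positions, so lift clauses vote at least $\varsigma(\theta_x+\log\frac43)$ and idle clauses vote at least $\varsigma(\theta_x-\log\frac43)$. There are at least $(\frac12-2\alpha)d$ clauses of each kind. Brake clauses vote at least $\frac13$, by (3) and $\theta_x\geqslant-\theta_g$. Therefore $\mu_x\geqslant(1-4\alpha)P(q)+a/3$, where
$$P(q)=\frac12\Big(\frac{4q}{3+q}+\frac{3q}{4-q}\Big)=q+\frac{q(1-q)(1-2q)}{2(3+q)(4-q)}.$$
The function $P$ is increasing, and $P(q)\geqslant(1+c_0/25)q$ for $q\leqslant q_0:=\frac12-c_0$. Since $(1-4\alpha)(1+c_0/25)\geqslant1$,
$$\mu_x\geqslant\min(q,q_0)+a/3 .$$
On the other hand, Lemma 3(i) and $\varsigma(-\theta_g)\leqslant q$ give $1-\mu_g\leqslant\min(q,q_0)+1/d$. Hence $\mu_x+\mu_g\geqslant1$.

(iii). Here $\theta_x\leqslant0$, so $D_x\leqslant\widehat D_x$. By (11), each lift or idle clause contributes at most $a\varphi$ to the sum, and each push clause at most $(a-c_1)\varphi$. There are at most $3ad$ brake and link clauses containing $x$, each contributing at most $2\varphi$. Thus $D_x\leqslant(7a-c_1\alpha)\varphi\leqslant-a\varphi$.

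This closes the induction, and the remaining claims follow from (10). □

### 2.4 Plateaus

From time $T_0$ on, the lower bound only needs the rough estimate (4), which tolerates a perturbed initial point.

**Lemma 5** (Plateaus)**.** *Assume that $\|\Xi^0\|_\infty\leqslant\frac1{10}$, that $T_0$ is finite, and that (9) holds at time $T_0$. Assume also that $(\lambda_t)$ is non-increasing, or that $\beta_t\leqslant1$ for all $t$. Then every fast variable has $z_g^t\geqslant0$ for $t\geqslant T_0$, and every node of level at least $k\geqslant1$ has*
$$z_x^t\leqslant0\qquad\text{for }T_0\leqslant t\leqslant\mathrm{tow}(k).$$

*Proof.* By (4), we have $D_g>0$ as long as $\theta_g\geqslant H_1$. The first claim follows by induction.

For a node $x$, each negated occurrence votes at most $e^{\theta_x+1}$. These occurrences are half of the total, so
$$D_x\leqslant e^{\theta_x+1}.\tag{12}$$
The link to a child with non-positive position also votes at most $e^{\theta_x+1}$.

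For $j\geqslant1$, let $T_j$ be the first time $t>T_{j-1}$, possibly infinite, at which
$$\sum_{T_{j-1}<s\leqslant t}\beta_s\,\zeta_{T_{j-1},s}>\frac{e^{H_j}}{40}.$$
We claim that, whenever $T_{j-1}$ is finite,
$$\theta_x^{T_{j-1}}\leqslant-H_j\quad\text{and}\quad z_x^{T_{j-1}}\leqslant0\qquad\text{for all nodes of level}\geqslant j.\tag{13}$$
For $j=1$, this follows from (9). Assume it for some $j$.

Let $x$ have level at least $j$. As long as $\theta_x\leqslant1-H_j$, Eq. (12) gives $D_x\leqslant f(40e^{-H_j})$, so $z_x^t\leqslant40e^{-H_j}\zeta_{T_{j-1},t}$ by Lemma 2(c). By the definition of $T_j$, the bound $\theta_x^t\leqslant1-H_j$ then holds throughout $T_{j-1}\leqslant t<T_j$.

Now let $x$ have level larger than $j$. By (7), throughout the same interval,
$$D_x^t\leqslant-\pi_j+e^{2-H_j}\leqslant-\pi_j/2 .$$
Lemma 2(a,b) gives $z_x^t\leqslant-\frac{\pi_j}4\zeta_{T_{j-1},t}$ for $T_{j-1}\leqslant t\leqslant T_j$. If $T_j$ is finite, we deduce
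$$\theta_x^{T_j}\leqslant-\frac{\pi_je^{H_j}}{160}\leqslant-H_{j+1}\qquad\text{and}\qquad z_x^{T_j}\leqslant-\gamma_{T_j}\frac{\pi_j}2,\tag{14}$$
where the second bound comes from the last step alone. This proves (13).

It remains to count iterations. The case $k=1$ holds because $T_0\geqslant2$. Let $x$ have level at least $k\geqslant2$, and put $T=T_{k-1}$. We have shown that $z_x\leqslant0$ from $T_0$ to $T$, so we may assume that $T$ is finite.

If $\beta_t\leqslant1$ for all $t$, then $T\geqslant e^{H_{k-1}}/40\geqslant H_k\geqslant\mathrm{tow}(k)$.

Suppose instead that $(\lambda_t)$ is non-increasing. As long as $z_x$ stays non-positive after time $T$, we have $\theta_x\leqslant-H_k$, and (12) gives $z_x^{t+1}\leqslant z_x^t/4+\gamma_Te^{1-H_k}$. Together with (14), this yields
$$z_x^{T+i}\leqslant\gamma_T\big(4e^{-H_k}-4^{-i}\pi_{k-1}/2\big).$$
For $i\leqslant H_k/2$, we have $4^{-i}\pi_{k-1}/2\geqslant2^{-H_k}\pi_k/2=100e^{-H_k}$. So $z_x$ stays negative for at least $H_k/2\geqslant\mathrm{tow}(k)$ steps after $T$, whatever the $\beta_t$. □

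### 2.5 Escape

**Lemma 6** (Escape)**.** *Let $\gamma_t=\gamma$ and $\beta_t=\beta$ be constant. There are $r>0$ and an integer $C$, depending only on $(\gamma,\beta)$, such that the following holds whenever $\|(z^0,\Xi^0)\|_\infty\leqslant r$. Every coordinate of $z^t$ tends to $+\infty$, and $F_t\to0$. For $t\geqslant\mathrm{tow}(N+C)$, all these coordinates are positive and $mF_t\leqslant1$.*

*Proof.* All constants in this proof depend only on $(\gamma,\beta)$.

**Step 1: the helpers overtake the nodes.** Define $B$ by $\varsigma(B)=1-3/d$. Since $d$ is large, $B\geqslant1$ and $\varsigma(1-B)\leqslant a/4$.

First start at the origin. From time $1$ on, we have $D_g\geqslant c_0$, $D_w\geqslant\varepsilon^2\varphi_1$ and $D_u\geqslant f(\theta_u^1)$, where $\theta_u^1=\beta\gamma/(14d)$. The positions of all helpers thus tend to $+\infty$, uniformly in $N$.

Once these positions exceed $1+\log d$, Eq. (4) gives $\mu_h\geqslant1-2/d$ for every helper $h$. Indeed, all its votes are at least $\varsigma(\theta_h-1)\geqslant1-1/d$, except possibly one if $h$ is slow or fast.

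We also know from Lemma 4 that $\mu_x\geqslant a/3$ at all times. By Lemma 2(e), there is a constant time $t_1$ at which all helpers $h$ and nodes $x$ satisfy, with margins independent of $N$,
$$\theta_h>1+\log d,\qquad z_h>B,\qquad z_x>1-B,\qquad\theta_h+\theta_x>0.\tag{15}$$

By Lemma 1, one iteration is Lipschitz in $(z,\theta,\Xi^0)$ for the sup norm, uniformly in $N$. Hence (15) also holds from every initial point within some constant radius $r\leqslant\frac1{10}$.

The non-strict form of (15) then persists forever. Indeed, it implies $\mu_h\geqslant\varsigma(B)$ as above, and the brake clauses give $\mu_x\geqslant a\,\varsigma(-1)\geqslant\varsigma(1-B)$. Thus, for $t\geqslant t_1$,
$$\theta_h^t\geqslant\beta(t-t_1)\qquad\text{and}\qquad\theta_h^t+\theta_x^t\geqslant\beta(t-t_1).$$

By (4), the votes of the brake and lift clauses tend to $1$. There are at least $(\frac12-a)d$ of them, so $\mu_x\geqslant0.45>\varsigma(-\frac12)$ after a constant time. There is therefore a constant $S_0\geqslant\max(1,t_1)$ such that
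$$z_x^t\geqslant-\tfrac12\qquad\text{and}\qquad\theta_x^t\geqslant-\beta t/2-O(1)\qquad\text{for }t\geqslant S_0 .$$

**Step 2: the nodes turn true.** We show that all nodes of level at most $k$ satisfy
$$\theta_x^t\geqslant\beta(t-S_k)\quad\text{for }t\geqslant S_k,\qquad\text{where }S_k=\lceil e^{C_0S_{k-1}}\rceil$$
and $C_0\geqslant1$ is a constant. Assume this for $k-1$, put $S=S_{k-1}$, and let $x$ have level $k$.

For $t\geqslant S$, in every clause where $x$ is unnegated, the other two literals have positions at most $-\beta(t-S)$. By (4), such a clause votes at least $1-e^{-\beta t/4}$ once $t\geqslant C_1S$, for a constant $C_1\geqslant1$. The push and idle clauses number at least $d/2-1$, and each votes at least $\varsigma(\theta_x-1)$. Hence
$$D_x^t\geqslant0.4\,\varsigma(\theta_x^t-1)-e^{-\beta t/4}\qquad\text{for }t\geqslant C_1S.\tag{16}$$

In this range, $\nu_t=\max(0,-z_x^t)$ is at most $\frac12$ and satisfies
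$$\nu_{t+1}\leqslant(1-\gamma/5)\nu_t+\gamma e^{-\beta t/4}.$$
The sum of these $\nu_t$ is bounded by a constant, so $\theta_x^t\geqslant-C_2S$ for all $t\geqslant C_1S$. Returning to (16), we find constants $C_3,C_4$ such that $D_x^t\geqslant2\eta$ for $t\geqslant C_4S$, where $\eta=e^{-C_3S}$.

By Lemma 2(e), we have $z_x\geqslant\eta$ forever after $O(1/\eta)$ further steps. After $O(S/\eta)$ more steps, $\theta_x\geqslant3$ forever. Then (16) gives $D_x\geqslant0.3>f(1)$, provided $C_1$ is large enough. So $z_x\geqslant1$ forever after $O(1)$ more steps, which proves the claim.

For a large constant $A$, we have $AS_k\leqslant2^{AS_{k-1}}$. Hence $S_N\leqslant\mathrm{tow}(N+O(1))$.

**Step 3: the loss vanishes.** For $t\geqslant2S_N$, all variables have position at least $\beta t/2$. Every clause contains an unnegated literal, so (4) gives $1-\mu_v^t\leqslant e^{1-\beta t/2}$ for all $v$. Thus $z_v^t\to+\infty$ by Lemma 2(e). Since $|z_v^t|\leqslant3t+1$, Eq. (1) gives $F_t\to0$.

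For the quantitative claim, apply Lemma 2(e) with $\varsigma(-b)=\frac1{10m}$ and $\eta=\frac1{20m}$. It gives $z_v^t\geqslant b>0$ for $t\geqslant2S_N+O(m^2)$. As $\sum_vd_v=3m$, Eq. (1) yields, in the same range,
$$mF_t\leqslant3m\Big(\frac1{5m}+(3t+1)e^{1-\beta t/2}\Big)\leqslant1 .$$
We conclude by recalling that $m=O(N)$. □

### 2.6 Iteration count

**Theorem 7** (Tower)**.** *Run HD on the satisfiable formula $\Phi_N$, which has $m=\Theta(N)$ clauses, with $0<\lambda_t\leqslant3/(4L)$ and $\beta_t>0$.*

*(I) Start at the origin. If $(\lambda_t)$ is non-increasing, or if $\beta_t\leqslant1$ for all $t$, then*
$$\boxed{F_t\geqslant(N-k+1)\frac{\log4}m\qquad\text{for all }1\leqslant k\leqslant N\text{ and }t\leqslant\mathrm{tow}(k)}.$$
*In particular, SubZero returns 'UNSAT' for every $T\leqslant\mathrm{tow}(N)$.*

*(II) Start at the origin with constant step-sizes $\lambda,\beta$. Then $F_t\to0$, and SubZero returns 'SAT' with a satisfying assignment for every $T\geqslant\mathrm{tow}(N+C)$, where $C$ depends only on $(\lambda/m,\beta)$.*

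*(III) For constant step-sizes, there is $r>0$, depending only on $(\lambda/m,\beta)$, such that (I) and (II) hold from every initial point with $\|(z^0,\Xi^0)\|_\infty\leqslant r$.*

*Proof.* (I). Let $t\leqslant\mathrm{tow}(k)$. By Lemmas 3, 4 and 5, we have $z_x^t\leqslant0\leqslant z_g^t$ for all nodes of level at least $k$ and all fast variables. We only use the weaker bounds $z_x^t\leqslant1$ and $z_g^t\geqslant-1$.

Any assignment that satisfies a brake clause of such a node makes one of its three literals true. Its loss is therefore at least $\log(1+e^{-1})>0.3$. There are at least $N-k+1$ such nodes, each with $ad\geqslant5$ brake clauses, and $5\times0.3>\log4$.

(II). This is Lemma 6, since $1<\log4$ and the all-ones assignment satisfies $\Phi_N$.

(III). For constant step-sizes, $T_0$ is finite by Lemma 2(b), and it depends only on $(\gamma,\beta)$. We use again the Lipschitz property from the proof of Lemma 6. After reducing $r$, Eq. (9) still holds, and $z^t$ stays within sup-distance $1$ of the unperturbed trajectory for $t\leqslant T_0$. The weaker bounds used in (I) thus hold up to time $T_0$, and Lemma 5 gives them afterwards. Lemma 6 already covers these initial points. □

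The formula does not depend on the step-sizes, so (I) also covers adaptively chosen schedules that meet its conditions.

The theorem also limits any strengthening of the regret analysis. With constant step-sizes and $N\geqslant2$, HD converges on $\Phi_N$ to the global infimum $0$. Yet its joint regret $\sum_{t=1}^TF_t$ is at least a constant times $T$ for all $T\leqslant\mathrm{tow}(\lfloor N/2\rfloor)$.

## 3 Random 3-SAT

### 3.1 Model

Fix a density $\rho>0$. We draw $m=\lfloor\rho n\rfloor$ clauses independently and uniformly among the $8\binom n3$ clauses on $n$ variables.

Because $\Phi_N$ is a bounded-degree tree of linear size, it appears as a connected component for $N$ up to order $\log n$. The count below is the classical one for tree components (Erdős and Rényi [1960]). The idea that rare regions govern slow relaxation comes from the physics of disordered systems (Randeria et al. [1985]).

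### 3.2 Convergence rate

**Theorem 8** (Typical instances)**.** *There are $c,C>0$, depending only on $\rho$, such that the following holds with probability tending to $1$ as $n\to\infty$. For all constant step-sizes $0<\lambda\leqslant2/L$ and $\beta>0$, HD started at the origin has the two properties below.*

*(I) The loss is non-increasing, and its limit $F_\infty$ satisfies*
$$\boxed{F_t-F_\infty\geqslant e^{-Ck}\qquad\text{for all }1\leqslant k\leqslant c\log n\text{ and }t\leqslant\mathrm{tow}(k)}.$$

*(II) Some coordinate of $z^t$ is non-positive for all $t\leqslant\mathrm{tow}(\lfloor c\log n\rfloor)$, and yet tends to $+\infty$.*

*Proof.* Let $X_k$ be the number of connected components that equal $\Phi_k$ up to renaming the variables. The formula $\Phi_k$ has $p=O(k)$ clauses and $\ell=2p+1$ variables. Exploring its tree from the root shows that it has at most $\ell(2d)^\ell\leqslant(4d)^\ell$ automorphisms. Writing $(n)_\ell$ for the falling factorial, we get
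$$\mathbb E[X_k]\geqslant\frac{(n)_\ell\,(m)_p}{(4d)^\ell\big(8\binom n3\big)^p}\left(\frac{\binom{n-\ell}3}{\binom n3}\right)^{m-p}\geqslant n\,e^{-C_1k}$$
for large $n$ and $1\leqslant k\leqslant\log n$, where $C_1\geqslant1$ depends only on $\rho$. Here we used $\ell+p-3p=1$.

Let $c=1/(4C_1)$, so that $\mathbb E[X_k]\geqslant n^{3/4}$ for $k\leqslant c\log n$. Replacing one clause changes $X_k$ by at most $6$. The bounded differences inequality (McDiarmid [1989]) then states that
$$\mathbb P\big(X_k\leqslant\mathbb E[X_k]-s\big)\leqslant\exp\Big(-\frac{2s^2}{36m}\Big)\qquad(s>0).$$
By a union bound, with probability tending to $1$,
$$X_k\geqslant\tfrac12\,n\,e^{-C_1k}\qquad\text{for all }1\leqslant k\leqslant c\log n .$$

The same count, applied to a star of $3d$ clauses, shows that the maximum degree is at least $3d$ with probability tending to $1$. On this event, $\lambda\leqslant2/L$ implies $\lambda d/m\leqslant3$. By Lemma 1, the components evolve separately, and they depend on $\lambda$ and $m$ only through $\lambda/m$. Section 2 therefore applies to every copy of $\Phi_k$.

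(I). The loss of each component is non-increasing.² Indeed, the update of $z$ is a gradient step of size at most $2/L$ on an $L$-smooth function. The belief update reweights $\sigma(\Xi_i)$ by $e^{-\beta\mathscr L_{i,y}(z^t)}$, which cannot increase the mean of $\mathscr L_i(z^t)$.

By Theorem 7, each copy of $\Phi_k$ contributes at least $\frac{\log4}m$ to $F_t$ for $t\leqslant\mathrm{tow}(k)$, and nothing to $F_\infty$. Hence
$$F_t-F_\infty\geqslant X_k\frac{\log4}m\geqslant e^{-Ck}$$
for a suitable $C$.

(II). Apply Lemmas 4, 5 and 6 to the root of a copy of $\Phi_{\lfloor c\log n\rfloor}$. □

Thus, on a typical formula, the gap between the loss and its own limit is at least $e^{-C\log^*t}$ for all $2\leqslant t\leqslant\mathrm{tow}(\lfloor c\log n\rfloor)$. This function decays more slowly than the inverse of any fixed iterate of the logarithm. Theorem 8 does not assert that $F_\infty=0$.

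² This is the descent property behind Eq. (1) of Achab [2026].

## References

Mastane Achab. Pseudo-Riemannian optimization for Boolean satisfiability. Preprint, July 2026.

Ioannis Anagnostides, Ioannis Panageas, Nikolas Patris, and Tuomas Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. *arXiv preprint arXiv:2601.23248*, 2026.

Simon S. Du, Chi Jin, Jason D. Lee, Michael I. Jordan, Barnabás Póczos, and Aarti Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems*, 2017.

Paul Erdős and Alfréd Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5:17–61, 1960.

Nikolaos Karalias, Saku Peltonen, Nikita Kostin, and Stefanie Jegelka. On the fundamentals of gradient-based SAT solvers. *arXiv preprint arXiv:2612.02804*, 2026.

Gen Li, Yuting Wei, Yuejie Chi, and Yuxin Chen. Softmax policy gradient methods can take exponential time to converge. *arXiv preprint arXiv:2102.11270*, 2021.

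Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

Mohit Randeria, James P. Sethna, and Richard G. Palmer. Low-frequency relaxation in Ising spin-glasses. *Physical Review Letters*, 54:1321–1324, 1985.
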